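# Stochastic LQ Control without Higher Moments: The Limits of Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semidefinite programming approach to stochastic linear–quadratic (LQ) control produces a constant linear feedback that is mean-square stabilizing. We show that the exponent two in this guarantee cannot be raised. For every $p>2$ we construct a linear system, with one Brownian motion and with dimension depending on $p$, that a Lipschitz state feedback keeps below a deterministic, exponentially decaying bound. Yet under every constant linear feedback its worst-case $p$-th moment grows exponentially. With positive definite weights, the realized cost of the optimal LQ control then has an infinite moment of order $p/2$ from almost every initial state, although controls with bounded realized cost come arbitrarily close to the optimum. We also study systems with two states and two inputs, for $1<p<\infty$. There, $p$-th moment stabilizability always implies stabilizability by a constant linear feedback only if $p=2$, and it is a semialgebraic property of the data only if $p=2$. In particular, no linear matrix inequality of fixed size characterizes fourth-moment stabilizability.

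**Key words:** stochastic LQ control, moment stability, nonlinear feedback, linear matrix inequality, averaging.

**AMS subject classification:** 93E15, 93E20, 93D15, 90C22.

## 1 Introduction

This paper concerns the controlled system

$$dx(t)=[Ax(t)+Bu(t)]dt+[Cx(t)+Du(t)]dW(t),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$

where $u(t)\in\mathbb R^m$, the matrices are constant, and $W$ is a scalar Brownian motion. The associated LQ problem is to minimize the expectation of the *realized cost*

$$\mathcal J=\int_0^\infty[x(t)^TQx(t)+u(t)^TRu(t)]\,dt$$

over square-integrable controls for which $\mathsf E|x(t)|^2\to0$.

Mean-square stabilization of (1) is well understood. Early criteria are due to Willems and Willems [18], and Ait Rami and Zhou [1] gave an exact test by a linear matrix inequality (LMI). Yao, Zhang and Zhou [19] treated the LQ problem, with possibly indefinite weights, through a primal–dual pair of semidefinite programs (SDPs). They showed that dual solutions yield stabilizing feedbacks $u=Kx$. Sun and Yong [17] proved that open-loop controls stabilize no more systems than such feedbacks do. Recent work addresses the attainable rates [8, 11].

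A second moment, however, says little about large excursions. It does not even ensure that $\mathcal J$ has a finite variance. One would therefore like to improve [19] so that it returns a gain stabilizing a higher moment whenever the system allows that moment to be stabilized. We establish two obstructions.

- **A suitable gain need not exist.** For each $p>2$ there is a system for which a nonlinear feedback achieves $|x(t)|\le c_0e^{-\lambda t}|x_0|$ almost surely, with deterministic $c_0,\lambda>0$, while no constant gain stabilizes the $p$-th moment (Theorem 5.1). For $p=2+\epsilon\le3$, dimension $(2/\epsilon)^{O(1/\epsilon)}$ suffices.
- **There is no exact algebraic test.** For $1<p<\infty$ and $p\ne2$, the systems with $n=m=2$ whose $p$-th moment can be stabilized do not form a semialgebraic set. Constant gains already fail to suffice in this dimension (Theorem 6.4).

The closest results we know belong to robust control. Petersen [14] and Blanchini and Megretski [4] showed that nonlinear state feedback can outperform linear feedback against worst-case parameter variations. That setting is analogous to $p=\infty$, whereas our separation reaches down to every $p>2$. Ding, Peres, Ranade and Zhai [7] found an advantage for nonlinear control under noisy observations; here the state is observed exactly. For scalar discrete-time systems with actuation noise, Ranade and Sahai [15] showed that linear strategies attain the moment thresholds. A precedent for our second result is Kozyakin's theorem [10] that stability under arbitrary switching is not semialgebraic. To our knowledge, neither result above was known for (1).

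We collect definitions and an averaging lemma in §2. The main example and its nonlinear feedback are built in §3, and linear feedback is ruled out in §4. These results are combined and applied to the LQ problem in §5. The planar examples are in §6, and §7 concludes.

## 2 Preliminaries

### 2.1 Stability Notions

A *control* is a process, progressively measurable for the filtration of $W$, with $\mathsf E\int_0^T|u|^2dt<\infty$ for all $T$. Throughout, $1<p<\infty$. Homogeneity refers to positive scalars, and a dot denotes the Euclidean inner product.

**Definition 2.1** (i) System (1) is *$p$-stabilizable* if for each $x_0$ some control achieves $\mathsf E|x(t)|^p\to0$.

(ii) A *homogeneous feedback* is $u=k(x)$, where $k$ is homogeneous of degree one and smooth off the origin. A *linear feedback* is $u=Kx$ with $K$ constant.

(iii) A feedback is *$p$-stabilizing* if it achieves $\mathsf E|x(t)|^p\to0$ for every $x_0$.

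A homogeneous feedback is globally Lipschitz. Its closed loop has a unique solution, which has finite moments of all orders and never reaches the origin from $x_0\ne0$.

For a linear feedback, let $\Phi_K(t)$ be the fundamental matrix of the closed loop, and put

$$\rho_{K,p}(t)=\max_{|x_0|=1}\big(\mathsf E|\Phi_K(t)x_0|^p\big)^{1/p}.$$

By the Markov property, $\rho_{K,p}$ is submultiplicative. Hence it decays exponentially if $K$ is $p$-stabilizing, and otherwise $\rho_{K,p}(t)\ge1$ for all $t$.

**Proposition 2.2** ([1, 17]; see also [19, Proposition 3.1]) System (1) is 2-stabilizable if and only if it has a 2-stabilizing linear feedback. A gain $K$ is 2-stabilizing if and only if some $Y\succ0$ satisfies

$$(A+BK)Y+Y(A+BK)^T+(C+DK)Y(C+DK)^T\prec0. \tag{2}$$

The hypothesis in [17] is that $\mathsf E\int_0^\infty(|x|^2+|u|^2)dt$ can be made finite from each $x_0$. This follows from Definition 2.1-(i). Superposing the controls for a basis of initial states gives a time $T$ with $\mathsf E|x(T)|^2\le|x_0|^2/2$ for all $x_0$, and one restarts at the multiples of $T$.

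### 2.2 Averaging

Identify $\mathbb R^{2N}$ with $\mathbb C^N$. Fix rationally independent numbers $\nu_1,\dots,\nu_N>0$, and define

$$(\Omega x)_j=i\nu_jx_j,\qquad \partial f(x)=\nabla f(x)\cdot\Omega x.$$

Let $\langle f\rangle(x)$ be the average of $f(e^{i\theta_1}x_1,\dots,e^{i\theta_N}x_N)$ over independent uniform phases. We use the following form of the classical perturbed test function method; cf. [5].

**Lemma 2.3** Let $f$ be real, continuous off the origin and homogeneous of degree $d$. For each $\delta>0$ there is a real function $f_1$, smooth off the origin and homogeneous of degree $d$, such that

$$|f-\langle f\rangle+\partial f_1|\le\delta|x|^d.$$

**Proof.** On the unit sphere, approximate $f$ within $\delta/2$ by a real polynomial $g$. Each monomial $\prod x_j^{k_j}\bar x_j^{l_j}$ is an eigenfunction of $\partial$ with eigenvalue $i\sum\nu_j(k_j-l_j)$. This eigenvalue vanishes exactly for the monomials that survive averaging. Thus $g-\langle g\rangle=-\partial g_1$ for a real polynomial $g_1$. Extend $g_1$ from the sphere by homogeneity, and note that $\partial|x|=0$. □

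## 3 Nonlinear Feedback

In this section and the next, $p=2+\epsilon$ with $0<\epsilon\le1$. Set

$$\eta=\epsilon/400,\qquad a=1-3\eta,\qquad \kappa=(\eta N)^{-1/2},$$

where $N\ge1/\eta$ is an integer. The state is $x\in\mathbb C^N$, the control is $u=(u_0,u_1,\dots,u_N)\in\mathbb R^{N+1}$, and

$$dx_j=[(a+i\omega\nu_j)x_j+2u_j+u_0]dt+[iu_j+\kappa u_0]dW,\qquad j=1,\dots,N. \tag{3}$$

This is a system (1) with $n=2N$, $m=N+1$ and $C=0$. The frequency $\omega$ is chosen last and is large. We write $x_j=\xi_j+i\zeta_j$ and $s_j=|x_j|^2$.

The idea is as follows. Each oscillator has a private input $u_j$ that is just strong enough for the second moment. The shared input $u_0$ can damp any oscillator, but it injects noise into all of them. A nonlinear feedback reserves $u_0$ for oscillators that are far larger than the typical one. A linear feedback cannot make this distinction. The construction was suggested by Kashin's subspaces [9], on which the $L^1$ and $L^2$ norms are comparable while higher norms are not.

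**Theorem 3.1** There are an integer $N$ with $1/\eta\le N\le(2/\epsilon)^{O(1/\epsilon)}$ and constants $c_0,\lambda>0$ with the following property. For all large $\omega$, some homogeneous feedback for (3) achieves, from every $x_0$,

$$|x(t)|\le c_0e^{-2\lambda t}|x_0|\quad\text{for all }t\ge0,\text{ almost surely.}$$

As in Bardi and Cesaroni [3], we obtain a pathwise bound by keeping the noise tangent to the level sets of a Lyapunov function. Define

$$\psi(s)=\frac{(1+s)^{1+\eta}-1}{1+\eta},\qquad H(x)=\frac1N\sum_j\psi(s_j),\qquad \Sigma=\{H=1\},$$

and put $w_j=\psi'(s_j)=(1+s_j)^\eta$. We have $s\le\psi(s)\le s\psi'(s)$ and $s\psi''(s)\le\eta\psi'(s)$, and $\psi'$ is concave. Consequently, on $\Sigma$,

$$\frac1N\sum s_j\le1\le\frac1N\sum w_js_j,\qquad \frac1N\sum w_j\le2^\eta,\qquad w_j\le2N^\eta. \tag{4}$$

Let $\mathcal G^u$ be the generator of (3) with $\omega=0$, so that the full generator is $\omega\partial+\mathcal G^u$. By Itô's formula and the bound on $\psi''$,

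$$\mathcal G^uH\le\frac{2a}N\sum w_js_j+\ell_1(u)+\ell_2(u), \tag{5}$$

where

$$\ell_1(u)=\frac2N\sum w_j\xi_j(2u_j+u_0),\qquad \ell_2(u)=\frac{1+2\eta}N\sum w_j(u_j^2+\kappa^2u_0^2).$$

The coefficient of $dW$ in $dH$ is

$$r(u)=\nabla H\cdot Du=\frac2N\sum w_j(\zeta_ju_j+\kappa\xi_ju_0).$$

Let $M=(8/\eta)^{1/\eta}$. Choose a smooth $\varphi:[0,\infty)\to[0,1]$ equal to one on $[0,M]$ and to zero on $[2M,\infty)$, and write $\varphi_j=\varphi(s_j)$. On $\Sigma$, define a nominal control $\hat u$ and a correcting direction $v$ by

$$\hat u_j=-2\varphi_j\xi_j\quad(j\ge1),\qquad \hat u_0=-4\sum(1-\varphi_j)\xi_j,\qquad v=(0,\zeta_1,\dots,\zeta_N).$$

**Lemma 3.2** For some $N$ in the range stated in Theorem 3.1, there is a smooth $\chi:\Sigma\to[0,1]$, with support in $\{r(v)>0\}$, such that

$$\tilde u=\chi\Big(\hat u-\frac{r(\hat u)}{r(v)}v\Big)$$

satisfies $r(\tilde u)=0$ and $\langle\mathcal G^{\tilde u}H\rangle\le-\eta$ on $\Sigma$.

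**Proof.** Fix the moduli $|x_j|$ and regard the phases $\theta_j$ as independent and uniform. Then $\langle\xi_j^2\rangle=s_j/2$ and $\langle\xi_j\xi_l\rangle=0$ for $j\ne l$. At $u=\hat u$, the right side of (5) has average

$$\frac1N\sum w_js_j\big[2a-4+2(1+2\eta)\varphi_j^2\big]+(1+2\eta)\Big(\frac1N\sum w_j\Big)\frac8{\eta N}\sum(1-\varphi_j)^2s_j.$$

The expression in square brackets is at most $-2\eta-2(1-\varphi_j)$, and $(1+2\eta)2^\eta\le2$. By (4), the average is therefore at most

$$-2\eta+\frac1N\sum(1-\varphi_j)s_j\Big(\frac{16}\eta-2w_j\Big)\le-2\eta. \tag{6}$$

The last step holds because $\varphi_j<1$ implies $w_j\ge M^\eta=8/\eta$.

Next we estimate the price of making the noise tangent. Let $\|\cdot\|_k$ be the $L^k$ norm over the phases. Expanding the fourth power gives $\|\sum c_j\xi_j\|_4\le(\sum c_j^2s_j)^{1/2}$ for real constants $c_j$. In particular,

$$\|\hat u_0\|_4\le4\sqrt N,\qquad \Big\|\sum w_j\xi_j\Big\|_4\le2N^{\eta+1/2}.$$

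Moreover, the variables $\zeta_j\hat u_j=-\varphi_js_j\sin2\theta_j$ are independent, centered and bounded by $2M$. Together with (4) and $1/\eta\le M$, these facts give

$$\|\ell_1(\hat u)\|_2,\ \ \|\ell_2(\hat u)\|_2,\ \ |\ell_1(v)|,\ \ \ell_2(v),\ \ \sqrt N\,\|r(\hat u)\|_2\ \le\ \Gamma:=cMN^\eta, \tag{7}$$

with an absolute constant $c\ge1$.

By (4), $r(v)\ge2\sum\pi_j\sin^2\theta_j$, where the weights $\pi_j=w_js_j/\sum_lw_ls_l$ sum to one. If $r(v)\le t$, the indices with $\sin^2\theta_j\le t$ carry at least half of the weight. Their expected weight is at most $\sqrt t$. Hence the event $r(v)\le t$ has probability at most $2\sqrt t$.

Choose $\chi=0$ where $r(v)\le N^{-1/4}$ and $\chi=1$ where $r(v)\ge2N^{-1/4}$. Put $h=\chi r(\hat u)/r(v)$. Then

$$\|1-\chi\|_2\le2N^{-1/16},\qquad \|h\|_2\le\Gamma N^{-1/4}.$$

Clearly $\tilde u=\chi\hat u-hv$ satisfies $r(\tilde u)=0$. Since $\ell_1$ is linear and $\ell_2$ is a nonnegative quadratic form, replacing $\hat u$ by $\tilde u$ increases the right side of (5) by at most

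$$(1-\chi)|\ell_1(\hat u)|+|h\,\ell_1(v)|+2|h|\sqrt{\ell_2(\hat u)\ell_2(v)}+h^2\ell_2(v).$$

By (7), the average of this quantity is at most $6\Gamma^3N^{-1/16}\le6c^3M^3N^{-1/20}$. Take $N=\lceil(6c^3M^3/\eta)^{20}\rceil$, which lies in the stated range. The average increase is then at most $\eta$, and (6) completes the proof. □

**Proof of Theorem 3.1.** For $x\ne0$, define $U(x)$ by $H(e^{-U(x)}x)=1$. The function $U$ is smooth and independent of the phases, and $U-\log|x|$ is homogeneous of degree zero.

Near $\Sigma$ we can write $H-1=gU$ with $g$ smooth. On $\Sigma$, the factor $g=x\cdot\nabla H$ is positive and independent of the phases. Since $D\tilde u$ is tangent to $\Sigma$, the product rule gives $\mathcal G^{\tilde u}H=g\,\mathcal G^{\tilde u}U$ there.

Extend $\tilde u$ from $\Sigma$ as a homogeneous feedback. Then $f=\mathcal G^{\tilde u}U$ has degree zero. Lemma 3.2 and compactness give $\langle f\rangle\le-4\lambda$ for some $\lambda>0$. By Lemma 2.3, there is a smooth $U_1$ of degree zero with $f+\partial U_1\le-3\lambda$. Put $U_\omega=U+U_1/\omega$ and, on $\Sigma$,

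$$k_\omega=\chi\Big(\hat u-\frac{\nabla U_\omega\cdot D\hat u}{\nabla U_\omega\cdot Dv}\,v\Big).$$

For large $\omega$ the denominator is positive on the support of $\chi$, and $k_\omega\to\tilde u$ uniformly on $\Sigma$. Extend $k_\omega$ as a homogeneous feedback. For large $\omega$ and all $x\ne0$,

$$\nabla U_\omega\cdot Dk_\omega=0,\qquad (\omega\partial+\mathcal G^{k_\omega})U_\omega=\partial U_1+f+o(1)\le-2\lambda,$$

where the error term is uniform in $x$. Thus $U_\omega(x(t))$ has no martingale part, and $U_\omega(x(t))\le U_\omega(x_0)-2\lambda t$. Since $U_\omega-\log|x|$ is bounded uniformly for $\omega\ge1$, the theorem follows. □

## 4 Linear Feedback

We now exclude all constant gains, including those that grow with $\omega$.

**Theorem 4.1** Fix $N\ge1/\eta$. For all large $\omega$, system (3) has no $p$-stabilizing linear feedback.

**Proof.** Suppose that $p$-stabilizing gains $K=K_\omega$ exist along a sequence $\omega\to\infty$. All limits below are along this sequence, and "bounded" means uniformly in $\omega$.

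*Step 1. After rescaling, the gains are bounded.* Each $K$ is also 2-stabilizing, so (2) has a solution $Y\succ0$. Let $\mathsf E_Y$ denote expectation over a centered vector $x$ with covariance $Y$, with $u=Kx$. Put

$$y_j=\mathsf E_Y|x_j|^2,\qquad d_j=\mathsf E_Y(u_j^2+\kappa^2u_0^2).$$

The trace of the $j$-th diagonal block of (2) gives

$$2ay_j+2\mathsf E_Y[\xi_j(2u_j+u_0)]+d_j\le0. \tag{8}$$

Since $\mathsf E_Y(2u_j+u_0)^2\le(4+\kappa^{-2})d_j$, the Cauchy–Schwarz inequality yields $d_j\le4(4+\kappa^{-2})y_j$.

In the coordinates $z_j=x_j/\sqrt{y_j}$, the closed loop has the form

$$dz=(\omega\Omega+F)z\,dt+Gz\,dW. \tag{9}$$

The covariance becomes a matrix $Z$ whose diagonal $2\times2$ blocks have trace one. The estimates just obtained show that $FZ^{1/2}$ and $GZ^{1/2}$ are bounded. Inequality (2) now reads

$$\omega(\Omega Z-Z\Omega)+FZ+ZF^T+GZG^T\prec0.$$

The commutator has trace zero. So the left side is negative definite with bounded trace, and is therefore bounded. It follows that $\Omega Z-Z\Omega\to0$. The $\nu_j$ are distinct and positive, so a symmetric matrix commuting with $\Omega$ is block diagonal with scalar blocks. Hence $Z\to I/2$, and $F$ and $G$ are bounded.

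*Step 2. Some oscillator gets almost no help from $u_0$.* Write $u_0=\sum_l\operatorname{Re}(\bar\beta_lx_l)$, and let $\operatorname{Re}(\bar\alpha_jx_j)$ be the part of $u_j$ that depends on $x_j$. By Step 1, $u_j/\sqrt{y_j}$ and $u_0/\sqrt{y_j}$ are linear forms in $z$ with bounded coefficients. Dividing (8) by $y_j$ and using $Z\to I/2$, we obtain

$$2a+\operatorname{Re}(2\alpha_j+\beta_j)+\frac{|\alpha_j|^2}2+\frac{\kappa^2}{2y_j}\sum_l|\beta_l|^2y_l\le o(1).$$

Choose $j$ to minimize $|\beta_j|^2y_j$. The last term on the left is then at least $|\beta_j|^2/(2\eta)$. Pass to a subsequence along which $j$ is fixed, $F$ and $G$ converge, and $(\alpha_j,\beta_j)\to(\alpha,\beta)$. Completing squares gives

$$|\alpha+2|^2+\frac{|\beta+\eta|^2}{\eta}\le13\eta.$$

As $\eta\le1/400$, this implies

$$|\beta|\le5\eta,\qquad |\alpha+2|+|\beta|\le1/5. \tag{10}$$

*Step 3. The $p$-th moment of this oscillator grows.* Apply the generator of (9), with the limiting $F$ and $G$, to $|z_j|^p$. The rotation contributes nothing, and the result is

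$$f(z)=p|z_j|^{p-2}\Big\{z_j\cdot(Fz)_j+\frac12|(Gz)_j|^2+\frac\epsilon2\,\frac{[z_j\cdot(Gz)_j]^2}{|z_j|^2}\Big\}.$$

This function is continuous because $p>2$, and it is convex in the coordinates other than $z_j$. By Jensen's inequality, setting those coordinates to zero can only lower $\langle f\rangle$.

Let then $z_j=e^{i\theta}$, and put $u_\theta=\operatorname{Re}(\bar\alpha e^{i\theta})$ and $v_\theta=\operatorname{Re}(\bar\beta e^{i\theta})$. The first two terms in braces have average at least

$$a+\operatorname{Re}\alpha+\tfrac12\operatorname{Re}\beta+\tfrac14|\alpha|^2\ge a-1-\tfrac12|\beta|\ge-6\eta.$$

In the third term,

$$z_j\cdot(Gz)_j=-\sin2\theta+(u_\theta+2\cos\theta)\sin\theta+\kappa v_\theta\cos\theta.$$

Since $\kappa\le1$, its root mean square is at least $(1-|\alpha+2|-|\beta|)/\sqrt2$. By (10), its mean square is at least $8/25$. As $4\epsilon/25-6\eta\ge\epsilon/8$, we conclude that

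$$\langle f\rangle\ge\gamma|z_j|^p,\qquad \gamma=p\epsilon/8.$$

Given $\delta>0$, take $f_1$ from Lemma 2.3 and put $V_\omega=|z_j|^p+f_1/\omega$. For large $\omega$, the generator of (9) applied to $V_\omega$ is at least $\gamma V_\omega-3\delta|z|^p$. Also $\mathsf E|z(t)|^p\le e^{ct}|z(0)|^p$ with $c$ independent of $\omega$, since $\Omega$ is skew-symmetric. Apply Itô's formula to $e^{-\gamma t}V_\omega(z(t))$, let $\omega\to\infty$, and then let $\delta\to0$. For any unit initial vectors with $|z_j(0)|\to1$, this gives

$$\liminf_{\omega\to\infty}\mathsf E|z_j(T)|^p\ge e^{\gamma T}\quad\text{for every fixed }T. \tag{11}$$

*Step 4. Stability forbids this growth, even as a transient.* Let $\Phi$ be the fundamental matrix of (9). Since the closed loop is stable,

$$\|z\|_*=\Big(\int_0^\infty\mathsf E|\Phi(t)z|^pdt\Big)^{1/p}$$

defines a norm, which depends on $\omega$. The Markov property gives $\mathsf E\|\Phi(t)z\|_*^p\le\|z\|_*^p$. By Jensen's inequality, the matrices

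$$S_\tau=\mathsf E\Phi(\tau/\omega)=e^{\tau(\Omega+F/\omega)},\qquad \tau\ge0,$$

are contractions in this norm.

Fix $\tau_0>0$ such that $e^{\tau_0\Omega}$ has $2N$ distinct eigenvalues. Let $\Pi_\omega$ be the spectral projection of $S_{\tau_0}$ for its two eigenvalues near $e^{\pm i\nu_j\tau_0}$. It converges to the projection onto the $j$-th complex coordinate. By Lagrange interpolation, $\Pi_\omega$ is a real polynomial in $S_{\tau_0}$ of degree less than $2N$, with convergent coefficients. Hence $\|\Pi_\omega z\|_*\le c_1\|z\|_*$, with $c_1$ independent of $\omega$.

On the plane $E_\omega=\operatorname{range}\Pi_\omega$, the eigenvalues of $\Omega+F/\omega$ tend to $\pm i\nu_j$. So for large $\omega$, the orbit $\{S_\tau z:0\le\tau\le4\pi/\nu_j\}$ of any unit vector $z\in E_\omega$ meets every ray of $E_\omega$, and $|S_\tau z|\ge1/2$ along it. Since each $S_\tau$ is a contraction, the $*$-norms of any two unit vectors in $E_\omega$ differ by a factor of at most two. For a unit vector $z(0)\in E_\omega$, we deduce

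$$\mathsf E|\Pi_\omega z(T)|^p\le\frac{2^p\,\mathsf E\|\Pi_\omega z(T)\|_*^p}{\|z(0)\|_*^p}\le(2c_1)^p.$$

Let $\omega\to\infty$ with $T$ fixed. Since $\mathsf E|z(T)|^p$ is bounded, (11) gives $e^{\gamma T}\le(2c_1)^p$. This is false for large $T$. □

## 5 Synthesis

Consider the following statements about a system (1).

**(a)** Some homogeneous feedback achieves $|x(t)|\le c_0e^{-\lambda t}|x_0|$ for all $t$, almost surely, from every $x_0$. Here $c_0,\lambda>0$ are deterministic.

**(b$_p$)** Some linear feedback is $p$-stabilizing.

Statement **(a)** provides a single feedback that stabilizes every moment.

**Theorem 5.1** The implication **(a)** $\Rightarrow$ **(b$_p$)** holds for all systems (1) if and only if $p\le2$. More precisely, let $p>2$ and $\epsilon=\min\{p-2,1\}$. There is a system with $C=0$ and $n\le(2/\epsilon)^{O(1/\epsilon)}$ that satisfies **(a)**, and for which

$$\rho_{K,p}(t)\ge e^{\lambda t}\quad\text{for every constant }K\text{ and every }t\ge0. \tag{12}$$

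**Proof.** For $p\le2$, use Proposition 2.2. For $p>2$, take $N$ from Theorem 3.1, and take $\omega$ large enough for Theorems 3.1 and 4.1. Then $\rho_{K,p}\ge\rho_{K,2+\epsilon}\ge1$ for all $K$. Now replace $a$ by $a+\lambda$ in (3). Under any homogeneous feedback, linear or not, this multiplies the solution by $e^{\lambda t}$. Both **(a)** and (12) follow. □

The example has to depend on $p$. Indeed, if $x^TPx$ is a strict Lyapunov function for a 2-stabilizing gain, then so is $(x^TPx)^{p/2}$ for $p$ close enough to 2.

Every control delivered by the SDP method of [19], including its approximation scheme, is a linear feedback. The next result therefore applies to all of them.

**Corollary 5.2** Let $p>2$, and take the system of Theorem 5.1.

(i) If $Q\succ0$ and $R\succeq0$, then under each linear feedback $\mathsf E\mathcal J^{p/2}=\infty$ for all $x_0$ outside a proper subspace.

(ii) Let $Q,R$ be any symmetric matrices and let $K$ be 2-stabilizing. For every $x_0$ and $\delta>0$, some control has expected cost within $\delta$ of that of $K$ and satisfies $|x(t)|+|u(t)|\le ce^{-\lambda t}$ almost surely, with deterministic $c$. Its realized cost is bounded.

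**Proof.** (i) Put $X=\int_0^\infty|x|^2dt$. The initial states with $\mathsf EX^{p/2}<\infty$ form a subspace. Suppose it is all of $\mathbb R^n$, and let $X_T^*=\sup_{t\le T}|x(t)|^2$. The martingale part of $|x|^2$ has quadratic variation at most $cXX_T^*$ on $[0,T]$. Itô's formula and the Burkholder–Davis–Gundy inequality give, in the norm of $L^{p/2}$,

$$\|X_T^*\|\le|x_0|^2+c\|X\|+c\|X\|^{1/2}\|X_T^*\|^{1/2}.$$

Hence $\|X_T^*\|$ is bounded in $T$ for every $x_0$, contrary to (12).

(ii) Use $K$ until $\tau=T\wedge\inf\{t:|x(t)|\ge L\}$, where $L>|x_0|$, and then switch to the feedback in **(a)**. The pathwise bound is immediate. Under either feedback, the expected cost from a state $x$ is $O(|x|^2)$ in absolute value. The switch thus changes the expected cost by $O(\mathsf E|x(\tau)|^2)$. This tends to zero if first $L\to\infty$ and then $T\to\infty$. □

When $Q,R\succ0$, an optimal control is a 2-stabilizing linear feedback [19, Corollary 5.3], so both parts apply to it.

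## 6 Planar Examples

We turn to the existence of an exact test. In this section $n=m=2$, and $\mathbb R^2$ is identified with $\mathbb C$. For $a\in\mathbb R$ and $b>0$, consider

$$dx=[(a+\tfrac12)x-b\bar x+iu]dt+u\,dW. \tag{13}$$

Because $D$ is invertible, (13) can be read as a backward equation, as in Peng [13], and studied through its adjoint

$$dy=(b\bar y-\tfrac12y)dt+iy\,dW. \tag{14}$$

With $y=|y|e^{i\theta}$, equation (14) becomes $d\log|y|=b\cos2\theta\,dt$ and $d\theta=-b\sin2\theta\,dt+dW$. For $q>1$, its generator sends $|y|^qf(\theta)$ to $|y|^qL_bf$, where

$$L_bf=\tfrac12f''-b\sin2\theta\,f'+qb\cos2\theta\,f.$$

This elliptic operator on the circle has a simple principal eigenvalue $\Lambda_q(b)$ with a smooth eigenfunction $f>0$. Moreover, $e^{-\Lambda_q(b)t}e^{tL_b}1$ converges to a positive multiple of $f$. Thus $\Lambda_q(b)$ is the moment Lyapunov exponent of (14); see [2]. By uniqueness, $f$ is even and $\pi$-periodic.

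The function $H(y)=|y|^qf(\theta)/q$ satisfies

$$\mathsf EH(y(t))=e^{\Lambda_q(b)t}H(y(0)). \tag{15}$$

Starting from $y(0)=1$, we have $|y(t)|\le e^{bt}$ and $\mathsf Ey(t)=e^{(b-1/2)t}$. Hence

$$q(b-\tfrac12)\le\Lambda_q(b)\le qb. \tag{16}$$

**Proposition 6.1** Let $q=p/(p-1)$ and $a^*=\Lambda_q(b)/q$. System (13) is $p$-stabilizable if and only if $a<a^*$. In that case it has a $p$-stabilizing homogeneous feedback.

**Proof.** Under any control, Itô's formula shows that $e^{-at}x(t)\cdot y(t)$ is a martingale. Take $y(0)=x_0\ne0$. Hölder's inequality and (15) give $(\mathsf E|x(t)|^p)^{1/p}\ge ce^{(a-a^*)t}$ with $c>0$. This proves necessity.

For sufficiency, we first show that the Hessian $H''$ is positive definite off the origin. Let $\Psi(t)$ be the fundamental matrix of (14). Up to a positive factor, $H$ is the limit of the convex functions $e^{-\Lambda_q(b)t}\mathsf E|\Psi(t)y|^q$, so it is convex. At a unit vector whose angle minimizes $f$, the Hessian has eigenvalues $(q-1)f$ and $f+f''/q$, which are positive.

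Both $\Psi(1)$ and its inverse are bounded, so we may differentiate (15):

$$H''(y)=e^{-\Lambda_q(b)}\,\mathsf E[\Psi(1)^TH''(\Psi(1)y)\Psi(1)].$$

The angle at time one lies in any given open arc with positive probability. Hence $H''(y)\succ0$ for all $y\ne0$.

The Legendre transform $V$ of $H$ is therefore positive and smooth off the origin, and homogeneous of degree $p$. At $x=\nabla H(y)$,

$$\nabla V(x)=y,\qquad V''(x)=H''(y)^{-1},\qquad V(x)=(q-1)H(y).$$

Define a homogeneous feedback by $k(x)=H''(y)(iy)$, and let $\mathcal G^u$ now denote the generator of (13). The quadratic function $u\mapsto\mathcal G^uV$ is minimized at $k(x)$, with minimum

$$a\,x\cdot y-\big[\nabla H\cdot(b\bar y-\tfrac12y)+\tfrac12(iy)\cdot H''(y)(iy)\big]=(aq-\Lambda_q(b))H(y).$$

Consequently,

$$\mathcal G^uV=p(a-a^*)V+\tfrac12(u-k)^TV''(x)(u-k). \tag{17}$$

Under $u=k(x)$ we obtain $\mathsf EV(x(t))=e^{p(a-a^*)t}V(x_0)$, which proves sufficiency. □

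**Proposition 6.2** If $p\ne2$, then for some $a<a^*$ system (13) has no $p$-stabilizing linear feedback.

**Proof.** Suppose that $K_l$ is $p$-stabilizing at $a=a_l$, where $a_l\uparrow a^*$. Fix $x_0\ne0$. For the $l$-th closed loop, put $Z_l=\mathsf E\int_0^\infty|x|^pdt$, and define a probability measure $\mu_l$ on the unit circle by

$$\int h\,d\mu_l=Z_l^{-1}\,\mathsf E\int_0^\infty|x|^ph(x/|x|)\,dt.$$

If $g$ is homogeneous of degree $p$ and smooth off the origin, Itô's formula gives

$$g(x_0)/Z_l+\int\mathcal G^{K_lx}g\,d\mu_l=0.$$

Take $g=V$. By (17), $1/Z_l\to0$ and $\int|K_lx-k(x)|^2d\mu_l\to0$. Pass to a subsequence along which $\mu_l$ converges weakly to $\mu$. Then $\int\mathcal G^kg\,d\mu=0$ for every $g$ as above, with $a=a^*$.

The vectors $k(x)=H''(y)(iy)$ and $x=H''(y)y/(q-1)$ are linearly independent. So the angle $\vartheta$ of $x$ has a nondegenerate diffusion coefficient under $k$. If $\mu$ were supported in a proper closed arc, we could take $g=|x|^pe^{c\vartheta}$ near that arc. For large $c$ we would have $\mathcal G^kg>0$ on the arc, a contradiction.

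Thus $\mu$ has full support. It follows that the $K_l$ are bounded, and that any limit point $K$ satisfies $k(x)=Kx$ for all $x$.

The curve $X(\theta)=\nabla H(e^{i\theta})=e^{i\theta}(f+if'/q)$ then solves $X'=KX$. It has least period $2\pi$, because $\nabla H$ is injective. Hence $K^2=-I$, and

$$f+if'/q=c_1+c_2e^{-2i\theta}$$

for some $c_1,c_2\in\mathbb C$. The real part gives $f'=2\operatorname{Im}(c_2e^{-2i\theta})$. Since $q\ne2$, comparison with the imaginary part forces $c_2=0$. But a constant is not an eigenfunction of $L_b$ when $b>0$. □

The eigenvalue equation of $L_b$ is an equation of Ince, which has trigonometric polynomial solutions when $q$ is an even integer; see [12]. For other $q$ we combine analytic continuation with the harmonic approximation (cf. [16]).

**Lemma 6.3** If $q>1$ is not an even integer, then $\Lambda_q$ is not a semialgebraic function on $(0,\infty)$.

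**Proof.** Call $\sigma$ an *eigenvalue at $b$* if $L_bf=\sigma f$ has a nonzero solution on $[0,\pi/2]$ with $f'(0)=f'(\pi/2)=0$. By the symmetries noted above, $\Lambda_q(b)$ is one. These eigenvalues are the zeros of the entire function $\Delta(b,\sigma)=f'(\pi/2)$, where $f$ is the solution with $f(0)=1$ and $f'(0)=0$. The substitution $\theta\mapsto\pi/2-\theta$ shows that the eigenvalues at $b$ and at $-b$ coincide.

Suppose that $\Lambda_q$ is semialgebraic. Then it has a convergent Puiseux expansion at infinity [6]. By (16), this takes the form $\Lambda_q(b)=b\,h(b^{-1/d})$, where $d$ is a positive integer, $h$ is holomorphic near zero, and $h(0)=q$. The identity $\Delta(z^{-d},z^{-d}h(z))=0$ holds for small $z>0$, and hence in a punctured disc. Substituting $z=b^{-1/d}e^{i\pi/d}$, we find eigenvalues $\sigma_b$ at $-b$, and so at $b$, with

$$\sigma_b/b\to-q\qquad(b\to+\infty).$$

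Let $f_b$ be a corresponding eigenfunction. Then $g=e^{(b/2)\cos2\theta}f_b$ satisfies the same boundary conditions, and

$$\tfrac12g''-\tfrac12b^2\sin^22\theta\,g+(q+1)b\cos2\theta\,g=\sigma_bg.$$

This problem is self-adjoint, so we may take $g$ real with $\int g^2=1$. Multiplying by $g$ and integrating gives

$$\int_0^{\pi/2}(g'^2+b^2\sin^22\theta\,g^2)\,d\theta=O(b).$$

Along a subsequence, one fixed half of $[0,\pi/2]$ carries at least half of $\int g^2$. On that half, let $s$ be $\sqrt b$ times the distance from the endpoint $0$ or $\pi/2$, and put $G_b(s)=b^{-1/4}g(\theta)$. Then $\frac12\le\int G_b^2\le1$, and $\int(G_b'^2+s^2G_b^2)$ is bounded.

Extend $G_b$ by zero. A subsequence converges in $L^2(0,\infty)$ and, by the differential equation, locally in $C^2$. Its limit $G\ne0$ satisfies

$$\tfrac12G''-2s^2G\pm(q+1)G=-qG,\qquad G'(0)=0.$$

The even eigenfunctions of $-\frac12\frac{d^2}{ds^2}+2s^2$ have eigenvalues $4j+1$, for $j=0,1,\dots$. Thus $q\pm(q+1)=4j+1$ for some $j$. The minus sign is impossible, and the plus sign gives $q=2j$, contrary to the hypothesis. □

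**Theorem 6.4** Let $1<p<\infty$ and $n=m=2$. The following are equivalent.

(i) $p=2$.

(ii) Every $p$-stabilizable system has a $p$-stabilizing linear feedback.

(iii) The set of $p$-stabilizable quadruples $(A,B,C,D)$ is semialgebraic.

**Proof.** Proposition 2.2 and the Tarski–Seidenberg theorem [6] show that (i) implies (ii) and (iii). Let $p\ne2$ and $q=p/(p-1)$. Propositions 6.1 and 6.2 show that (ii) fails.

Suppose that (iii) holds. The data of (13) are affine in $(a,b)$. By Proposition 6.1, the set $\{(a,b):b>0,\ a<\Lambda_q(b)/q\}$ is then semialgebraic, and so is $\Lambda_q$. By Lemma 6.3, $q$ is an even integer.

Next take $B=D=0$ and

$$dx=[(a-\tfrac12)x+b\bar x]dt+ix\,dW.$$

By (15), applied with exponent $p$, this system is $p$-stabilizable exactly when $a<-\Lambda_p(b)/p$. So $p$ is an even integer as well. Since $1/p+1/q=1$, we get $p=2$, a contradiction. □

Consider any test that asks for matrices of fixed sizes satisfying finitely many matrix inequalities, polynomial in the unknowns and the data. By the Tarski–Seidenberg theorem, it accepts a semialgebraic set of systems. For $p\ne2$, Theorem 6.4 therefore excludes exact tests by LMIs, by bilinear matrix inequalities, and by sum-of-squares certificates of bounded degree. This includes $p=4$, even though the fourth moments of every linear closed loop obey a finite system of linear differential equations.

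## 7 Conclusions

The treatment of stability in [19] relies on two facts: constant linear feedback suffices, and its existence is decided by an LMI. Among the exponents $1<p<\infty$, each fact holds in general only at $p=2$. Even the assumption that all paths can be kept below a deterministic exponential bound guarantees no fixed moment beyond the second under linear feedback.

Our results on linear feedback concern constant gains, which is the class used in [19]. They make no assertion about time-varying or dynamic linear controllers. Theorem 5.1 also shows that, in dimension $n$, statement **(a)** guarantees **(b$_p$)** at most up to $p=2+O(\log\log n/\log n)$. We do not know whether it guarantees some exponent $p(n)>2$ that depends only on the dimension.
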